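# One supermartingale for cost-sensitive multiclass selective sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret and label complexity theorems of Agarwal (2013) for cost-sensitive multiclass selective sampling. The proof follows a single quantity, the suboptimality of the true weight matrix in the learner's own objective. It needs only Hoeffding's lemma and Ville's inequality, and it treats the BBQ$_\epsilon$ and DGS query rules together. The bounds have explicit constants, hold uniformly in time, and allow a smaller threshold that saves a factor of $K$, the number of classes, in the label complexity. We also show by example that the original regret bound needs a correction in its most general form, and we prove the corrected bound.

## 1. Introduction

A selective sampler predicts the label of every point in a stream but asks to see only some of the labels. Agarwal (2013) studied this problem with $K$ classes, a cost matrix, and labels drawn from a generalized linear model. His main results bound the regret and the number of queries for two rules, adapted from the binary algorithms of Cesa-Bianchi et al. (2009) and Dekel et al. (2012).

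Two estimates drive those results. One bounds the prediction error on the current point, and the other bounds the sum of squared errors on the queried points. Summing the first to obtain the second loses a factor of the dimension, and the original analysis proves them separately. The first uses a self-normalized inequality for vector martingales, with union bounds over classes and rounds. The second uses a form of Freedman's inequality and a regret bound proved through an auxiliary sequence of iterates.

Here both estimates come from a one-step calculation for one supermartingale. None of the tools just listed is needed, and neither is the original case analysis for the DGS rule. The complete argument consists of Lemma 1, Proposition 1, Lemma 2 and a summation.

The ingredients have clear precedents. The closest is the work of Dekel et al. (2012), who draw both estimates for binary least squares from a telescoping inequality followed by a separate concentration argument. Gentile & Orabona (2012) extend that approach to a Newton-type update. Our splitting of rounds by margin follows Dekel et al. and Agarwal, and the centering of costs in Lemma 2 is Agarwal's. For least squares, potentials like ours go back at least to Lai & Wei (1982). We split the increment of the potential as in the strong follow-the-regularized-leader lemma (McMahan, 2017).

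Turning regret into confidence sets is also an established idea (Abbasi-Yadkori et al., 2012; Emmenegger et al., 2023; Lee et al., 2024). Clerico et al. (2025, Theorems 2.2 and 2.4) obtain analogues of the two estimates for scalar exponential families from Ville's inequality, each given a regret bound. Chen et al. (2026, Section 5) combine a regret bound with a sub-Gaussian supermartingale like ours. Sekhari et al. (2023) treat general function classes, but with a different selective sampler and an assumed regression oracle. Our simplification over these routes is that no regret theorem has to be supplied and then converted. A single growth inequality controls both the movement of the estimate and its error.

Sections 2 and 3 fix the model and the algorithm. Section 4 states the theorems, recovers the original bounds, and explains the correction. All proofs are in the supplement.

## 2. Setup and assumptions

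### 2.1. The generalized linear model

Let $\mathcal W\subseteq\mathbb R^{K\times d}$ be closed and convex, with $K\ge2$, and let $W^*\in\mathcal W$. Let $\Phi:\mathbb R^K\to\mathbb R$ be a differentiable convex function whose gradients are probability vectors. The points $x_t\in\mathcal X\subseteq\mathbb R^d$ may be chosen adaptively. Write $\mathcal F_t$ for the $\sigma$-field generated by $x_1,\dots,x_t$ and the labels queried before round $t$. The label $y_t\in\{e_1,\dots,e_K\}$ satisfies

$$\mathbb E[y_t\mid\mathcal F_t]=\nabla\Phi(W^*x_t).\tag{1}$$

Vector norms are Euclidean. Let $S$ be a set containing $0$ and every $Wx$ with $W\in\mathcal W$ and $x\in\mathcal X$.

**Assumption 1.** For some $\gamma_\ell>0$ and all $u,v\in S$,
$$\Phi(u)\ge\Phi(v)+\langle\nabla\Phi(v),u-v\rangle+\tfrac{\gamma_\ell}{2}\|u-v\|^2.$$

**Assumption 2.** For all $u,v\in S$, $\ \|\nabla\Phi(u)-\nabla\Phi(v)\|\le\gamma_u\|u-v\|$.

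**Assumption 3.** Points of $\mathcal X$ have norm at most $R$, and rows of matrices in $\mathcal W$ have norm at most $\omega$.

Assumption 2 is $\gamma_u$-smoothness in the form that Agarwal's proofs use. He states it as a quadratic upper bound, and the two forms are equivalent when imposed on all of $\mathbb R^K$.

### 2.2. Cost-sensitive classification

Predicting class $i$ when the label is $j$ costs $C(j,i)\ge0$, with $C(i,i)=0$. The score of class $i$ is

$$S_W^x(i)=\max_{a,b}C(a,b)-\sum_j C(j,i)\,(\nabla\Phi(Wx))_j.$$

Under $W^*$, a higher score therefore means a lower expected cost. With $\bar C_i=\frac1K\sum_jC(j,i)$, set

$$\sigma^2=\max_i\sum_j\big(C(j,i)-\bar C_i\big)^2,\qquad \psi=\frac{\sigma^2\gamma_u^2}{\gamma_\ell^2}.$$

## 3. Selective sampling for multiclass classification

### 3.1. Algorithm

We study Agarwal's CS-Selectron with regularization parameter $\gamma_\ell$, the value used in his theorems. Let $Z_t\in\{0,1\}$ indicate a query at round $t$. Put $\ell_t(W)=\Phi(Wx_t)-\langle y_t,Wx_t\rangle$ and

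$$F_t(W)=\gamma_\ell\|W\|_F^2+\sum_{s<t}Z_s\ell_s(W),\qquad M_t=I+\sum_{s<t}Z_sx_sx_s^\top,\qquad q_t=x_t^\top M_t^{-1}x_t.$$

**Algorithm 1.** Start from $W_1=0$. At round $t$:

1. Receive $x_t$ and predict a class $\hat y_t$ maximizing $S^{x_t}_{W_t}$.
2. Compute $Z_t$ from the query rule.
3. If $Z_t=1$, obtain $y_t$ and set $W_{t+1}=\arg\min_{W\in\mathcal W}F_{t+1}(W)$. Otherwise set $W_{t+1}=W_t$.

### 3.2. Query functions

The *margin* of a score vector is its largest entry minus its second largest. Let $\hat m_t$ and $m_t$ be the margins of $S^{x_t}_{W_t}$ and $S^{x_t}_{W^*}$. Given deterministic thresholds $0\le\eta_1\le\eta_2\le\cdots$, the two rules are:

- **BBQ$_\epsilon$ rule:** query if and only if $\eta_t\sqrt{q_t}\ge\epsilon$.
- **DGS rule:** query if and only if $\eta_t\sqrt{q_t}\ge\hat m_t$.

In Agarwal's notation, $\eta_\epsilon=\eta_t^2$ and $\eta_{DGS}=\eta_t$.

## 4. Main results and their consequences

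### 4.1. Regret and label complexity

By (1), the expected cost of $\hat y_t$ exceeds that of the Bayes prediction by
$$r_t=\max_iS^{x_t}_{W^*}(i)-S^{x_t}_{W^*}(\hat y_t).$$
The regret, the number of queries and the number of small-margin rounds are

$$R_T=\sum_{t\le T}r_t,\qquad N_T=\sum_{t\le T}Z_t,\qquad T_\epsilon=|\{t\le T:m_t\le\epsilon\}|.$$

Fix $\delta\in(0,1)$ and define

$$\Lambda_t=d\log\Big(1+\frac{R^2t}{d}\Big),\qquad L_t=\gamma_\ell^2\|W^*\|_F^2+\Lambda_t+\log\frac1\delta,\qquad \beta_t=\sqrt{8\psi L_t}.$$

All results below assume model (1) and Assumptions 1–3.

**Theorem 1 (BBQ$_\epsilon$ rule).** *Run Algorithm 1 with the BBQ$_\epsilon$ rule, where $\epsilon>0$. For every $T$,*

$$N_T\le(1+R^2)\,\frac{\eta_T^2\Lambda_T}{\epsilon^2}.$$

*If $\eta_t\ge\beta_t$ for all $t$, then with probability at least $1-\delta$, for every $T$,*

$$R_T\le\epsilon T_\epsilon+\frac{16\,\psi L_T}{\epsilon}.\tag{2}$$

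**Theorem 2 (DGS rule).** *Run Algorithm 1 with the DGS rule. With probability at least $1-\delta$, for every $T$ and every $\epsilon>0$,*

$$N_T\le T_\epsilon+(1+R^2)\,\frac{(\eta_T+\beta_T)^2\Lambda_T}{\epsilon^2}.$$

*If $\eta_t\ge\beta_t$ for all $t$, then on the same event (2) holds for every $T$ and every $\epsilon>0$.*

### 4.2. Conclusions for specific thresholds

Agarwal takes $\delta<1/e$ and

$$\eta_t=2\sigma\gamma_u\theta_t,\qquad \theta_t=\frac{8\sqrt{dK}}{\gamma_\ell}\sqrt{\log(1+2R^2)\log\frac{dKt}{\delta}}+\sqrt2\,\omega.\tag{3}$$

In (3) we take the upper bound $R$ to be at least $1$, which places no restriction on the data. His Theorems 1 and 2 assert

$$R_T=\widetilde O\Big(\epsilon T_\epsilon+\psi\frac d\epsilon\log\frac1\delta\Big),\tag{4}$$

$$N_T=\widetilde O\Big(\psi\frac{d^2K}{\epsilon^2}\Big)\ \text{ for BBQ}_\epsilon,\qquad N_T=\widetilde O\Big(T_\epsilon+\psi\frac{d^2K}{\epsilon^2}\Big)\ \text{ for DGS},\tag{5}$$

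where $\epsilon$ is a free parameter for DGS. The notation $\widetilde O$ hides logarithms and treats $R$ and $\gamma_\ell\omega$ as constants. This matches the original, which suppresses $R$ and $\omega$ and assumes $\gamma_\ell\le1$ in its proofs.

**Corollary 1.** *With the thresholds (3), the following hold with probability at least $1-\delta$.*

*(a) Both query bounds (5) hold.*

*(b) The regret bound (4) holds for both rules if $\mathcal X$ contains an orthonormal basis, for instance if $\mathcal X$ is the ball of radius $R$. It also holds for arbitrary $\mathcal X$ if $\|W^*\|_F\le\omega$.*

*(c) With neither condition, replace $\omega$ by $\sqrt K\omega$ in (3). Then (5) still holds, and (4) holds with the additional term $16\psi\gamma_\ell^2K\omega^2/\epsilon$.*

The condition $\|W^*\|_F\le\omega$ is implicit in the original proof, whose inequality (20) uses $\omega$ as a Frobenius bound. With only row bounds and an arbitrary $\mathcal X$, the bound (4) is false. Appendix B.2 gives an instance with regret of order $K^2$ on which (4) reads $\widetilde O(K)$. On that instance the additional term in (c) has the right order.

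The thresholds (3) are larger than the proof requires.

**Corollary 2.** *Under either condition of Corollary 1(b), take*
$$\eta_t^2=8\psi\big(\gamma_\ell^2\omega^2+2d+\Lambda_t+\log(1/\delta)\big).$$
*With probability at least $1-\delta$, (4) holds, and (5) holds with $d^2$ in place of $d^2K$.*

## 5. Discussion

The analysis uses the multiclass labels through two facts: probability vectors are within distance $\sqrt2$ of each other, and $\langle y_t,a\rangle$ ranges over an interval of length at most $\sqrt2\|a\|$. Neither depends on $K$. The number of classes can therefore enter Theorems 1 and 2 only through $\psi$, the regularization term $\gamma_\ell^2\|W^*\|_F^2$, and the chosen thresholds. We have not tried to improve the dependence on $\psi$, which can be large for the logistic link.

---

# Supplementary material

## A. Proofs of main results

We first bound the prediction errors, then compare them with margins and regret, and finally sum over rounds. Two classical facts are used.

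- **Hoeffding's lemma (1963).** If $X$ takes values in an interval of length $b$, then $\mathbb E\,e^{X-\mathbb EX}\le e^{b^2/8}$.
- **Ville's inequality (1939).** If $(X_t)_{t\ge1}$ is a nonnegative supermartingale with deterministic $X_1>0$, then $\mathbb P(\exists t:X_t\ge X_1/\delta)\le\delta$.

A query at round $t$ multiplies $\det M_t$ by $1+q_t$. Also, $\det M_{T+1}\le(\operatorname{tr}M_{T+1}/d)^d$ by the AM–GM inequality. Hence

$$\sum_{t\le T}Z_t\log(1+q_t)=\log\det M_{T+1}\le\Lambda_T.\tag{6}$$

### A.1. Convergence of weight matrices

The following growth inequality will be applied twice, at $W_{t+1}$ and at $W^*$.

**Lemma 1.** *For every $t$ and every $W\in\mathcal W$,*

$$F_t(W)-F_t(W_t)\ge\frac{\gamma_\ell}{2q_t}\|(W-W_t)x_t\|^2,$$

*where the right side is read as $0$ if $x_t=0$.*

*Proof.* Put $D=W-W_t$. Then $\langle\nabla F_t(W_t),D\rangle\ge0$: before the first query the gradient is zero, and afterwards this is first-order optimality. Expanding the regularizer and applying Assumption 1 to each loss gives

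$$F_t(W)-F_t(W_t)\ge\gamma_\ell\|D\|_F^2+\frac{\gamma_\ell}2\sum_{s<t}Z_s\|Dx_s\|^2\ge\frac{\gamma_\ell}{2}\|DM_t^{1/2}\|_F^2.$$

Finally, $\|Dx_t\|^2\le\|DM_t^{1/2}\|_F^2\,q_t$ by Cauchy–Schwarz. □

Let $u_t=(W_t-W^*)x_t$ be the prediction error at round $t$.

**Proposition 1.** *With probability at least $1-\delta$, for all $t$,*

$$\gamma_\ell^2\|u_t\|^2\le2L_tq_t\qquad\text{and}\qquad\gamma_\ell^2\sum_{s\le t}Z_s\|u_s\|^2\le4L_t.$$

*Proof.* Let $P_t=F_t(W^*)-F_t(W_t)\ge0$, and define

$$G_t=\gamma_\ell P_t+\frac{\gamma_\ell^2}{4}\sum_{s<t}Z_s\|u_s\|^2-\log\det M_t.$$

We claim that $e^{G_t}$ is a supermartingale. The variables $G_t$, $Z_t$ and $u_t$ are $\mathcal F_t$-measurable, and $G_{t+1}=G_t$ when $Z_t=0$. When $Z_t=1$ we have $F_{t+1}=F_t+\ell_t$, so

$$P_{t+1}-P_t=\big[\ell_t(W^*)-\ell_t(W_t)\big]+\big[\ell_t(W_t)-\ell_t(W_{t+1})\big]+\big[F_t(W_t)-F_t(W_{t+1})\big].$$

Write $\xi_t=y_t-\nabla\Phi(W^*x_t)$ and $z=\|(W_{t+1}-W_t)x_t\|$.

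- The first bracket is at most $\langle\xi_t,u_t\rangle-\frac{\gamma_\ell}2\|u_t\|^2$, by Assumption 1.
- The second is at most $\sqrt2z-\frac{\gamma_\ell}2z^2$, by Assumption 1 and $\|y_t-\nabla\Phi(W_tx_t)\|\le\sqrt2$.
- The third is at most $-\frac{\gamma_\ell}{2q_t}z^2$, by Lemma 1.

Maximizing over $z$ bounds the last two brackets together by

$$\sqrt2z-\frac{\gamma_\ell(1+q_t)}{2q_t}z^2\le\frac{q_t}{\gamma_\ell(1+q_t)}\le\frac{\log(1+q_t)}{\gamma_\ell}.$$

If $x_t=0$, both brackets are at most $0$ and the final bound still holds. Since $\log\det M_t$ increases by exactly $\log(1+q_t)$, we obtain

$$G_{t+1}-G_t\le\langle\xi_t,a\rangle-\tfrac14\|a\|^2,\qquad\text{where }a=\gamma_\ell u_t.$$

Given $\mathcal F_t$, the variable $\langle\xi_t,a\rangle$ has mean zero by (1). It lies in an interval of length $\max_ia_i-\min_ia_i\le\sqrt2\|a\|$. Hoeffding's lemma gives $\mathbb E[e^{G_{t+1}-G_t}\mid\mathcal F_t]\le1$, proving the claim.

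Now $G_1=\gamma_\ell^2\|W^*\|_F^2$. By Ville's inequality and (6), with probability at least $1-\delta$,

$$\gamma_\ell P_t+\frac{\gamma_\ell^2}4\sum_{s<t}Z_s\|u_s\|^2\le L_{t-1}\qquad\text{for all }t\ge1.$$

Both terms on the left are nonnegative. Lemma 1 at $W^*$ gives $\gamma_\ell\|u_t\|^2\le2q_tP_t$, so the bound on the first term yields the first assertion. The bound on the second term, at time $t+1$, is the second assertion. □

### A.2. From prediction errors to regret

Set $\rho_t=2\sigma\gamma_u\|u_t\|$.

**Lemma 2.** *On every round, $m_t\le\hat m_t+\rho_t$. If $r_t>0$, then $m_t\le r_t\le\rho_t-\hat m_t$.*

*Proof.* Write $s=S^{x_t}_{W^*}$ and $\hat s=S^{x_t}_{W_t}$. The entries of $g=\nabla\Phi(W_tx_t)-\nabla\Phi(W^*x_t)$ sum to zero. By Cauchy–Schwarz and Assumption 2, every class $i$ therefore satisfies

$$|\hat s(i)-s(i)|=\Big|\sum_j\big(C(j,i)-\bar C_i\big)g_j\Big|\le\sigma\|g\|\le\rho_t/2.$$

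So the largest entries of $s$ and $\hat s$ differ by at most $\rho_t/2$, as do their second largest entries. This proves the first claim.

If $r_t>0$, a maximizer $i^*$ of $s$ differs from $\hat y_t$. Thus $m_t\le r_t$, and

$$r_t+\hat m_t\le\big[s(i^*)-s(\hat y_t)\big]+\big[\hat s(\hat y_t)-\hat s(i^*)\big]\le\rho_t.\qquad\square$$

### A.3. Proofs of Theorems 1 and 2

Since $\rho_t^2=4\psi\gamma_\ell^2\|u_t\|^2$, on the event of Proposition 1 we have, for all $t$ and $T$,

$$\rho_t\le\beta_t\sqrt{q_t},\qquad\sum_{t\le T}Z_t\rho_t^2\le16\psi L_T.\tag{7}$$

Let $\epsilon$ be the parameter of the rule for BBQ$_\epsilon$, and any positive number for DGS.

**Regret.** Assume $\eta_t\ge\beta_t$. By Lemma 2, rounds with $0<r_t\le\epsilon$ have $m_t\le\epsilon$, so together they contribute at most $\epsilon T_\epsilon$. If $r_t>\epsilon$, then Lemma 2 and (7) give

$$\eta_t\sqrt{q_t}\ge\rho_t\ge r_t+\hat m_t\ge\max\{\epsilon,\hat m_t\}.$$

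Either rule queries on such a round, so $r_t\le r_t^2/\epsilon\le Z_t\rho_t^2/\epsilon$. Summing and applying (7) proves (2).

**Queries.** Since $q_t\le R^2$ and $q_t\le(1+q_t)\log(1+q_t)$, inequality (6) gives $\sum_{t\le T}Z_tq_t\le(1+R^2)\Lambda_T$. Hence, for any $c\ge0$,

$$\big|\{t\le T:Z_t=1,\ c\sqrt{q_t}\ge\epsilon\}\big|\le(1+R^2)\frac{c^2\Lambda_T}{\epsilon^2}.$$

Every BBQ$_\epsilon$ query belongs to this set with $c=\eta_T$, whether or not (7) holds. For DGS, at most $T_\epsilon$ queries have $m_t\le\epsilon$. Every other query satisfies

$$\epsilon<m_t\le\hat m_t+\rho_t\le(\eta_T+\beta_T)\sqrt{q_t},$$

so it belongs to the set with $c=\eta_T+\beta_T$. Both theorems follow. □

## B. Auxiliary results

### B.1. Proofs of Corollaries 1 and 2

Assumption 3 gives $\|W^*\|_F^2\le K\omega^2$. With the thresholds (3), both $\eta_T^2$ and $\beta_T^2$ are therefore $\widetilde O(\psi dK)$. Since $\Lambda_T=\widetilde O(d)$, part (a) of Corollary 1 follows.

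Either condition in part (b) implies

$$\gamma_\ell^2\|W^*\|_F^2\le\gamma_\ell^2\omega^2+2d.\tag{8}$$

This is immediate if $\|W^*\|_F\le\omega$. For the other condition, take $x\in\mathcal X$ and $u=W^*x$. Adding Assumption 1 at $(u,0)$ and at $(0,u)$ gives

$$\gamma_\ell\|u\|^2\le\langle\nabla\Phi(u)-\nabla\Phi(0),u\rangle\le\sqrt2\|u\|.$$

Thus $\gamma_\ell^2\|W^*x\|^2\le2$, and summing over an orthonormal basis gives (8).

It remains to check that $\eta_t\ge\beta_t$. Put $a=\log(1+2R^2)\ge1$ and $b=\log(dKt/\delta)\ge1$. Then $\Lambda_t\le d(a+b)\le2dab$, so (8) yields

$$L_t\le\gamma_\ell^2\omega^2+5dab\le\gamma_\ell^2\omega^2+32dKab\le\tfrac12\gamma_\ell^2\theta_t^2.$$

Multiplying by $8\psi$ gives $\beta_t^2\le\eta_t^2$. Now (2) and (8) imply (4), proving (b).

Part (c) is the same computation with $\sqrt K\omega$ in place of $\omega$. This value always bounds $\|W^*\|_F$, and $\eta_T^2$ remains $\widetilde O(\psi dK)$.

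For Corollary 2, inequality (8) gives $\eta_t\ge\beta_t$ directly, and $\eta_T^2=\widetilde O(\psi d)$. □

### B.2. Row bounds alone do not imply (4)

Let $n\ge2$, $K=2n+1$ and $d=1$. Put $A=\{1,\dots,n\}$, $B=\{n+1,\dots,2n\}$ and $h=\mathbf 1_A-\mathbf 1_B$. Take

$$\mathcal X=\{1/n\},\qquad\mathcal W=\{wh:0\le w\le1\},\qquad W^*=h.$$

Assumption 3 holds with $R=\omega=1$. The last row of $W^*$ is zero, as in Agarwal's normalization. With $p_0=\mathbf 1_B/n$, define

$$\Phi(u)=\max_p\big\{\langle p,u\rangle-\tfrac12\|p-p_0\|^2\big\},$$

where $p$ ranges over probability vectors. The gradient of $\Phi$ is the projection of $p_0+u$ onto the simplex, so it is $1$-Lipschitz. On $S=\{wh/n:0\le w\le1\}$ we have $\nabla\Phi(u)=p_0+u$ and $\Phi(u)=\langle p_0,u\rangle+\frac12\|u\|^2$. Thus Assumptions 1 and 2 hold with $\gamma_\ell=\gamma_u=1$.

Let predicting class $1$ be free when the label is in $A$, and let predicting class $n+1$ be free when the label is in $B$. All other mistakes cost $1$. Then $\psi=\sigma^2\le K/4$. Under $wh$, class $1$ has score $w$, class $n+1$ has score $1-w$, and every other class has score at most $1/n$. The true margin is at least $1/2$, so $T_{1/4}=0$.

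Every label lies in $A$. After $N$ queries, the objective at $wh$ is therefore

$$2nw^2+\frac Nn(w^2-2w),$$

which is minimized at $w=N/(N+2n^2)$. During the first $T=n^2$ rounds we have $w\le1/3$, whatever the query rule. The algorithm predicts class $n+1$ on all these rounds, so $R_T=n^2$ with probability one.

For fixed $\delta$ and $\epsilon=1/4$, the bound (4) would instead give $\widetilde O(n)$. The additional term in Corollary 1(c) is $O(n^2)$, which matches the actual regret up to a constant.
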